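# How Many Points Can One Hidden Layer Shatter? Tight VC Dimension for Every Input Dimension and Every Pruning Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $d$ inputs and one hidden layer of $K$ threshold or ReLU neurons has VC dimension $O(dK\log K)$. This bound is known to be tight for $d\ge4$ and loose for $d=1$. To our knowledge, the correct order has remained open for $d=2,3$ and for networks pruned by a general mask. We determine it up to a constant factor for every mask and every piecewise polynomial activation that is not a polynomial. If neuron $j$ keeps $r_j\ge2$ input weights and $W=\sum_jr_j$, the VC dimension is $\Theta\big(\sum_jr_j\log(2W/r_j)\big)$, whichever inputs the neurons read. The same formula covers neurons with a single weight, once those reading the same input are grouped. In particular, dense networks have VC dimension $\Theta(dK\log 2K)$ for all $d\ge2$. The main step shows that unions of $k$ lines shatter $\Omega(k\log k)$ points in the plane. This also gives the optimal lower bound $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ on $\varepsilon$-nets for lines.

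## 1 Introduction

The VC dimension of a classifier family fixes its distribution-free sample complexity up to a constant factor [10, 13, 16]. For one hidden layer of $K$ threshold neurons on $d$ inputs, Baum and Haussler [9] proved the upper bound $O(dK\log K)$, and the same bound holds for piecewise polynomial activations [7]. The factor $\log K$ means that each weight may cost an unbounded number of samples. Sakurai [21] showed that this happens when $d$ is large compared with $\log K$. The work of Csikós, Mustafa and Kupavskii [11] extends the conclusion to every $d\ge4$.

Two gaps remain. First, the lower bound of [11] uses the network only to form a union of halfspaces. In two and three dimensions such unions have VC dimension $O(K)$ [12], so that approach cannot decide these cases. Second, the tight bounds concern particular architectures. After pruning, the neurons have unequal fan-ins and overlapping inputs, and many of them may read only one, two or three inputs. The low-dimensional question therefore arises inside pruned networks of any input dimension.

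**Contributions**: We close both gaps.

1. **A tight bound in the plane**: Unions of $k$ lines shatter $\Omega(k\log k)$ points, even with slopes fixed in advance. Dense one-hidden-layer networks consequently have VC dimension $\Theta(dK\log2K)$ for every $d\ge2$.

2. **A formula for every mask**: Up to a constant that depends only on the activation, the VC dimension and the pseudo-dimension equal $W(1+H)$. Here $W$ counts the surviving weights, and $H$ is the entropy of their allocation among the blocks defined in Section 2.

3. **The value of knowing the mask**: We also determine the VC dimension when the learner may choose any mask with $W$ weights. In a wide range of parameters, being told a balanced mask saves only a constant factor in samples.

4. **Optimal $\varepsilon$-nets for lines**: Some planar point sets require $\varepsilon$-nets of size $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ with respect to lines, matching the general upper bound.

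**Notations.** Logarithms are in base two, and $[n]=\{1,\dots,n\}$. Vectors and matrices are bold. A real function $f$ classifies by $\mathbf 1[f>0]$. A class shatters a finite set if it realizes every labeling of that set, and $\mathrm{VC}$ is the largest size of a shattered set. The pseudo-dimension $\mathrm{Pdim}$ is defined in the same way, except that each point may have its own fixed threshold in place of $0$. The letters $c,C$ denote positive constants that depend at most on the activation and may change between lines.

### 1.1 Related Work

**VC dimension of neural networks.** Baum [8] obtained lower bounds linear in the number of weights by isolating points between pairs of parallel hyperplanes. Superlinear bounds are due to Maass [19] for threshold networks with more hidden layers, and to Sakurai [21] for one hidden layer; see [2, Chapter 6]. Bartlett, Harvey, Liaw and Mehrabian [6] give nearly tight bounds for the largest VC dimension of a ReLU network with given size and depth. Their lower bound requires the depth to exceed a constant and does not apply to one hidden layer.

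**Unions of concepts.** The $k$-fold unions of a class of VC dimension $V$ have VC dimension $O(Vk\log2k)$ [10]. Eisenstat and Angluin [15] showed that this is tight for general set systems, and Eisenstat [14] showed that $V=2$ suffices. The closest result to ours is the bound $\Omega(dk\log k)$ for halfspaces in dimension $d\ge4$ [11].

**Sparse connectivity.** Bartlett [5] proved a lower bound linear in the number of weights for one-hidden-layer threshold networks with arbitrary connectivity. Schmitt [23] proved superlinear bounds for nonoverlapping networks. These results do not say which masks carry a logarithmic factor or how large it is.

**Lower bounds for $\varepsilon$-nets.** Classes of bounded VC dimension have $\varepsilon$-nets of size $O(\varepsilon^{-1}\log\varepsilon^{-1})$ [17]. Pach and Tardos [20] matched this for halfspaces in $\mathbb R^4$, and [11] builds on that line of work. For lines in the plane, Alon [1] proved the first superlinear lower bound and left the true order open. Balogh and Solymosi [4] obtained $\varepsilon^{-1}(\log\varepsilon^{-1})^{1/3-o(1)}$. Balogh and Samotij [3] raised the exponent to $1/2-o(1)$, which is the best earlier bound we know of.

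## 2 Problem Formulation

A ***mask*** is a nonzero matrix $\boldsymbol M\in\{0,1\}^{d\times K}$. Its $j$-th column marks the inputs that neuron $j$ may read. Their number $r_j$ is the *fan-in* of the neuron, and $W=\sum_jr_j$. The class $\mathcal F_{\boldsymbol M}$ consists of the functions

$$
f(\boldsymbol x)=v_0+\sum_{j=1}^Kv_j\,\phi(\boldsymbol w_j^T\boldsymbol x+b_j),\qquad \boldsymbol x\in\mathbb R^d, \tag{1}
$$

with real parameters, where $\boldsymbol w_j$ vanishes outside the marked inputs. Neurons with $r_j=0$ are constant and are absorbed into $v_0$.

The activation $\phi$ is ***admissible*** if there are breakpoints $\beta_1<\dots<\beta_m$ such that $\phi$ is a polynomial of degree at most $p$ on each of the $m+1$ open intervals they determine, and these polynomials are not all equal. The values at the breakpoints are arbitrary. Examples are the threshold function, ReLU and its powers, leaky ReLU, and hard tanh.

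We partition the neurons into ***blocks*** of two types.

- A neuron with $r_j\ge2$ forms a *multivariate block* by itself. Its size is $r_j$.
- All neurons of fan-in one that read the same input form a *univariate block*. Its size is the number of these neurons.

In both cases the size $s_B$ of a block $B$ is its number of input weights, so $\sum_Bs_B=W$. Define

$$
\Phi(\boldsymbol M)=\sum_Bs_B\log\frac{2W}{s_B}. \tag{2}
$$

Thus $\Phi=W(1+H)$, where $H$ is the Shannon entropy of the distribution $(s_B/W)_B$. There are at most $K$ blocks, so $W\le\Phi\le W\log2K$.

We study three questions: 1. In **which input dimensions** is the factor $\log K$ necessary? 2. **Which features of a mask** determine its sample complexity? 3. How many samples are saved by **knowing the mask** in advance?

## 3 Theoretical Results

Section 3.1 gives the planar result, and Section 3.2 gives the characterization for networks. Section 3.3 outlines the arguments, and Section 3.4 states their limits. Complete proofs are in the Appendix.

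### 3.1 Geometric Structure in the Plane

Theorem 1 has two implications for networks.

1. **Two inputs suffice for the logarithm**: On a finite planar set, a constant number of neurons can compute the indicator of a line. A lower bound for unions of lines therefore transfers to (1).

2. **Only the intercepts need to vary**: With fixed slopes, a line is a level set of one fixed feature. Neurons of fan-in one can then use the same construction.

**Theorem 1 (Unions of lines).** *There is an absolute constant $c_0>0$ with the following property. For every $k\ge1$ there are integers $a_1,\dots,a_k$ and a finite set $\mathcal Y\subset\mathbb Z^2$ with $|\mathcal Y|\ge c_0k\log2k$, such that every subset of $\mathcal Y$ equals*

$$
\mathcal Y\cap\bigcup_{j=1}^k\{(x,y):y=a_jx+b_j\}
$$

*for some integers $b_1,\dots,b_k$.*

A subset of a finite planar set $\mathcal Y$ is an *$\varepsilon$-net for lines* if it meets every line that contains at least $\varepsilon|\mathcal Y|$ points of $\mathcal Y$.

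**Corollary 1 ($\varepsilon$-nets).** *For every $\varepsilon\in(0,1/2]$, there is a finite planar set all of whose $\varepsilon$-nets for lines have size $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$.*

**Remark 1.1 (Optimality)**: Lines have VC dimension two. Theorem 1 is therefore tight up to a constant by [10], and Corollary 1 is tight up to a constant by [17].

### 3.2 VC Dimension under an Arbitrary Mask

The main theorem can be read in three ways.

1. **Dense networks are settled in every dimension**: For the all-ones mask, $\Phi=K$ when $d=1$ and $\Phi=dK\log2K$ when $d\ge2$.

2. **Overlap does not matter above fan-in one**: If all $r_j\ge2$, the fan-ins alone determine the order of the VC dimension. Neurons may share all of their inputs or none of them.

3. **The number of weights is not enough**: Take one neuron of fan-in about $K\log K$ and $K-1$ neurons of fan-in two. Then $\Phi=\Theta(W)$. Spreading the same weights evenly over the same neurons gives $\Phi=\Theta(W\log K)$.

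**Theorem 2 (Every mask).** *For every admissible $\phi$ there are $c,C>0$ such that, for all $d,K$ and all masks $\boldsymbol M$,*

$$
c\,\Phi(\boldsymbol M)\le\mathrm{VC}(\mathcal F_{\boldsymbol M})\le\mathrm{Pdim}(\mathcal F_{\boldsymbol M})\le C\,\Phi(\boldsymbol M).
$$

**Corollary 2 (Unknown mask).** *Let $\phi$ be admissible, $d\ge2$ and $K\le W\le dK$. The union of $\mathcal F_{\boldsymbol M}$ over all $d\times K$ masks with at most $W$ ones has VC dimension $\Theta\big(W\log(2K+d/W)\big)$.*

**Remark 2.1 (Sample complexity)**: Let the error $\varepsilon$ and the failure probability $\delta$ be below a small absolute constant. By Theorem 2 and [2, 13, 16], the optimal sample complexity of classification with $\mathcal F_{\boldsymbol M}$ is $\Theta\big((\Phi+\log\delta^{-1})/\varepsilon\big)$ in the realizable case. In the agnostic case it is $\Theta\big((\Phi+\log\delta^{-1})/\varepsilon^2\big)$.

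**Remark 2.2 (Knowing the mask)**: If all neurons have the same fan-in $r\ge2$, then $\Phi=W\log2K$. Whenever $d\le WK^{O(1)}$, Corollary 2 gives the same order without knowledge of the mask.

**Remark 2.3 (Smooth activations)**: Suppose that rescalings $\alpha_\lambda\phi(\lambda t)$ converge pointwise to an admissible $\phi_0$ as $\lambda\to\infty$. Each $\phi_0$-network is then a pointwise limit of $\phi$-networks with the same mask. On a finite set, lowering $v_0$ slightly makes all outputs nonzero without changing the labels, so shattering is preserved. The lower bound of Theorem 2 thus also holds for the logistic function, tanh, softplus and GELU.

### 3.3 Proof Outline and Technical Novelty

For Theorem 1, we work in a grid with $\Theta(\log k)$ columns and $\Theta(k)$ rows and select a random half of its points. Lines meet the grid in so few points that many of them lie entirely in the selected set. A greedy choice of at most $k$ such lines covers a constant fraction of the grid. Any fixed set of that size is exponentially unlikely to be selected, so there must be exponentially many different unions. The Sauer–Shelah lemma then supplies a shattered set containing a constant fraction of the grid.

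For the lower bound in Theorem 2, we group blocks of comparable size and give each group copies of the planar construction. Keeping only the best group could lose a logarithm, so all groups must work together although they share inputs. We place their points in nested Vandermonde subspaces. Each group can then label its own points while contributing exactly zero on the points of earlier groups.

Several ingredients are known. Isolating a hyperplane with parallel neurons goes back to [8]. Probabilistic constructions for unions appear in [15], and the connection with $\varepsilon$-nets appears in [11], where it is used in the opposite direction. Combining copies of a shattered set, and deducing shattering from a count of patterns, are standard. Our upper bound follows the counting of [7, 9], where an entropy term is implicit for threshold neurons. The new steps are the count of unions of real lines through a random target set, and the combination of groups without loss.

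### 3.4 Limitations

The results concern one hidden layer with biases, unrestricted real weights and real inputs. They are worst-case over distributions and do not provide an efficient training algorithm. The set in Theorem 1 is not explicit, and the constants are not optimized. For the smooth activations of Remark 2.3 we prove only the lower bound. Corollary 1 concerns nets contained in the point set, not weak nets.

## 4 Conclusions

Up to a constant factor, the VC dimension of a one-hidden-layer network with an admissible activation is its number of weights times one plus the entropy of its block sizes. For dense networks, the logarithmic factor appears as soon as there are two inputs. Its source is the VC dimension of unions of lines, which also determines the worst-case size of planar $\varepsilon$-nets for lines. Sharp leading constants and an explicit shattered set remain to be found.

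# Appendix

We use three standard facts.

**(F1) Sauer–Shelah lemma** [22; 2, Chapter 3]. Let $1\le V\le n$. A family of subsets of an $n$-point set with VC dimension at most $V$ has at most $\sum_{i\le V}\binom ni\le(en/V)^V$ members.

**(F2) Sign patterns** [2, Theorem 8.3]. If $g_1,\dots,g_n$ are polynomials of degree at most $\Delta\ge1$ in $P\le n$ real variables, the vector $(\mathbf 1[g_i>0])_{i\le n}$ takes at most $2(2en\Delta/P)^P$ values.

**(F3) Chernoff bounds.** A binomial variable $X$ with mean $\mu$ satisfies $\Pr(X<\mu/2)\le e^{-\mu/8}$ and $\Pr(X>2\mu)\le e^{-\mu/3}$.

## A Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** For bounded $k$, a single point suffices after decreasing $c_0$. Assume that $k$ is large, and put

$$
A=\lfloor\sqrt k\rfloor,\qquad N=A^2,\qquad D=\lfloor\tfrac12\log A\rfloor,\qquad\rho=2^{-D}.
$$

Then $k/4\le N\le k$ and $A\rho\ge\sqrt A$. Let the list $a_1,\dots,a_N$ contain each element of $[A]$ exactly $A$ times, and set $a_j=1$ for $j>N$.

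Let $\mathcal X=[D]\times[2N]$ and $n=|\mathcal X|=2DN$. Let $\mathcal U$ be the family of sets $\mathcal X\cap\bigcup_{j\le k}\{y=a_jx+b_j\}$ with integer intercepts. For $a\in[A]$ and $b\in[N]$, define the *grid line*

$$
\ell(a,b)=\{(x,ax+b):x\in[D]\}.
$$

Since $AD+N\le2N$, this set of $D$ points is exactly the intersection of $\mathcal X$ with the line $y=ax+b$. An unused line can be moved off $\mathcal X$ by changing its intercept. Hence $\mathcal U$ contains every union of grid lines that uses each slope at most $A$ times.

*Step 1: a random set contains many well-spread lines.* Form $\mathcal S\subseteq\mathcal X$ by keeping each point independently with probability $1/2$. Call a grid line *good* if it is contained in $\mathcal S$.

The $N$ grid lines of a fixed slope are disjoint, so the number of good ones is $\mathrm{Bin}(N,\rho)$.

A fixed point $z\in\mathcal X$ lies on at most $A$ grid lines, and these are disjoint apart from $z$. The events $\ell\setminus\{z\}\subseteq\mathcal S$ for these lines are independent, each with probability $2\rho$. The number of good lines through $z$ is therefore stochastically dominated by $\mathrm{Bin}(A,2\rho)$.

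By (F3) and a union bound, the following both hold except with probability at most $(A+n)e^{-\sqrt A/8}$:

- (i) every slope in $[A]$ has at least $N\rho/2$ good lines;
- (ii) every point of $\mathcal X$ lies on at most $4A\rho$ good lines.

Since $n\le2A^3$, the exceptional probability is at most $1/2$ for large $k$.

*Step 2: a greedy cover.* Suppose that (i) and (ii) hold. We choose good lines one at a time, using each slope at most $A$ times. Suppose that $t<N/32$ lines have been chosen, and let $U$ be their union, so $|U|\le tD$.

At most $t/A<A/2$ slopes are exhausted. By (i), at least $AN\rho/4$ good lines have an available slope. By (ii), these lines have at most $4A\rho\,tD$ incidences with $U$ in total. One of them therefore meets $U$ in at most

$$
\frac{4A\rho\,tD}{AN\rho/4}=\frac{16tD}{N}<\frac D2
$$

points. Choosing it adds more than $D/2$ points to $U$. After $\lceil N/32\rceil$ steps, we obtain $U\in\mathcal U$ with

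$$
U\subseteq\mathcal S,\qquad|U|\ge ND/64=n/128.
$$

*Step 3: counting the unions.* The family $\mathcal U$ does not depend on $\mathcal S$. A fixed set $U$ lies in $\mathcal S$ with probability $2^{-|U|}$. Steps 1 and 2 give

$$
\frac12\le\Pr\big(\exists\,U\in\mathcal U:\ U\subseteq\mathcal S,\ |U|\ge n/128\big)\le|\mathcal U|\,2^{-n/128}.
$$

For $n\ge256$, it follows that $\log|\mathcal U|\ge n/256$.

*Step 4: extracting a shattered set.* Write the VC dimension of $\mathcal U$ as $\gamma n$, where $0<\gamma\le1$. By (F1), $\gamma\log(e/\gamma)\ge1/256$. The left side increases on $(0,1]$, and at $\gamma=2^{-12}$ it is less than $14/4096<1/256$. Hence $\mathcal U$ shatters a set $\mathcal Y\subseteq\mathcal X$ with

$$
|\mathcal Y|\ge2^{-12}n=2^{-11}DN\ge c_0k\log2k.\qquad\blacksquare
$$

**Proof of Corollary 1.** Apply Theorem 1 with $k=\lfloor1/(2\varepsilon)\rfloor$. Let $\mathcal N\subseteq\mathcal Y$ have at most $|\mathcal Y|/2$ points. Some union of $k$ lines meets $\mathcal Y$ exactly in $\mathcal Y\setminus\mathcal N$. None of these lines meets $\mathcal N$, and one of them contains at least $|\mathcal Y|/(2k)\ge\varepsilon|\mathcal Y|$ points of $\mathcal Y$. Thus $\mathcal N$ is not an $\varepsilon$-net. Every $\varepsilon$-net has more than $|\mathcal Y|/2=\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ points. $\blacksquare$

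## B Auxiliary Lemmas

Throughout the remaining proofs, $q=p+2$.

**Lemma 1 (Spike).** *There is a function $\chi(u)=\sum_{l=1}^q\alpha_l\phi(Lu+\tau_l)$ with $\chi(0)=1$ and $\chi(u)=0$ for $|u|\ge1$.*

*Proof.* Choose a breakpoint $\beta$ whose adjacent polynomials $P_-$ and $P_+$ differ. Choose $h>0$ so that $(p+1)h$ is less than the distance from $\beta$ to any other breakpoint. Define

$$
\psi(t)=\sum_{l=0}^{p+1}(-1)^{p+1-l}\binom{p+1}{l}\phi(t+lh).
$$

A finite difference of order $p+1$ annihilates polynomials of degree at most $p$. Hence $\psi$ vanishes outside a bounded interval.

Choose $\tau\in(\beta,\beta+h)$ with $P_+(\tau)\ne P_-(\tau)$, and put $t_0=\tau-(p+1)h$. All the points $t_0+lh$ except the last lie in the piece to the left of $\beta$. Therefore $\psi(t_0)=P_+(\tau)-P_-(\tau)\ne0$. Take $\chi(u)=\psi(t_0+Lu)/\psi(t_0)$ with $L$ large. $\blacksquare$

**Lemma 2 (Unions of hyperplanes).** *For $r\ge2$ and $k\ge1$, there are a finite set $\mathcal Z\subset\mathbb R^r$ with $|\mathcal Z|\ge\frac{c_0}4rk\log2k$ and a finite family $\mathcal H$ of affine hyperplanes avoiding the origin, such that every subset of $\mathcal Z$ is the intersection of $\mathcal Z$ with a union of $k$ members of $\mathcal H$.*

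*Proof.* Put $G=\lfloor(r+1)/3\rfloor\ge r/4$, and take $\mathcal Y$ and $a_1,\dots,a_k$ from Theorem 1. Split the coordinates of $\mathbb R^{3G}$ into $G$ triples. For $g\in[G]$ and $(x,y)\in\mathcal Y$, form the point whose $g$-th triple is $(1,x,y)$ and whose other triples are zero. These $G|\mathcal Y|$ points form $\mathcal Z$. They lie in the affine subspace on which the first entries of the triples sum to one. Its dimension is $3G-1\le r$.

Given a subset of $\mathcal Z$, apply Theorem 1 to its part in each copy $g$, obtaining intercepts $b_{j,g}$. For $j\in[k]$, take the linear function with coefficients $(-b_{j,g},-a_j,1)$ on triple $g$. It equals $y-a_jx-b_{j,g}$ on copy $g$ and is nonconstant on the affine subspace. The union of the $k$ zero sets meets $\mathcal Z$ in the given subset.

Embed the affine subspace in $\mathbb R^r$ and extend these functions affinely. Fixing one representation for each subset gives a finite family $\mathcal H$. Finally, translate the configuration so that the origin lies on none of its members. $\blacksquare$

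For $t\ge0$, let $K_t$ and $K'_t$ be the numbers of multivariate and univariate blocks with size in $[2^t,2^{t+1})$. We call each such collection a *group*. With empty groups contributing zero, put

$$
\Psi=\sum_t2^tK_t\log2K_t,\qquad\Psi'=\sum_t2^tK'_t\log2K'_t.
$$

**Lemma 3 (Grouping).** $\Phi\le16(\Psi+\Psi')$.

*Proof.* Let $n_B$ be the number of blocks in the group of $B$. Jensen's inequality with weights $s_B/W$ gives

$$
\sum_B\frac{s_B}{W}\log\frac{\sqrt{W/s_B}}{n_B}
\le\log\sum_B\frac{\sqrt{s_B/W}}{n_B}
\le\log\Big(2\sum_{t:\,2^t\le W}\sqrt{2^{t+1}/W}\Big)\le\log10.
$$

Multiplying by $2W$ and using (2), we get

$$
\Phi\le(1+2\log10)W+2\sum_Bs_B\log n_B\le8\sum_Bs_B\log2n_B\le16(\Psi+\Psi').\qquad\blacksquare
$$

## C Proof of the Lower Bound in Theorem 2

Write $V=\mathrm{VC}(\mathcal F_{\boldsymbol M})$. By Lemma 3, it suffices to prove $\Psi\le CV$ and $\Psi'\le CV$. In each construction, unused neurons receive output weight zero.

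### C.1 Multivariate blocks

Call group $t$ *large* if $K_t\ge2q$, and *small* otherwise. Nonempty groups have $t\ge1$.

*Small groups.* Their total contribution to $\Psi$ is at most $4q\log(4q)\,r_{\max}$, where $r_{\max}=\max_jr_j$. Choose $t_-,t_+$ with $\phi(t_-)<\phi(t_+)$. A neuron of fan-in $r_{\max}$ can send each of the corresponding $r_{\max}$ coordinate vectors to either pre-activation $t_-$ or $t_+$. With a suitable output bias it shatters them. Thus $V\ge r_{\max}$, and the small groups contribute at most $CV$.

*Nested subspaces.* For $r\le d$, define $E_r:\mathbb R^r\to\mathbb R^d$ by

$$
(E_r\boldsymbol z)_i=\sum_{l=0}^{r-1}z_l\,i^l,\qquad i\in[d],
$$

and let $\mathcal V_r$ be its image. These subspaces increase with $r$. By invertibility of Vandermonde matrices, any $r$ coordinates of $E_r\boldsymbol z$ determine $\boldsymbol z$ linearly. On $\mathcal V_r$, a neuron of fan-in at least $r$ can therefore have any affine function of $\boldsymbol z$ as its pre-activation. By Lemma 1, any $q$ such neurons can compute $\chi(h(\boldsymbol z))$ on $\mathcal V_r$, for any affine $h$.

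*Large groups.* We process the large groups in increasing order of $t$. We maintain a finite set $\mathcal Q$ that is shattered by the neurons processed so far and lies in $\mathcal V_{2^t}$ for the last processed $t$. Initially $\mathcal Q$ is empty.

For the next large group $t$, put $r=2^t$ and $k_t=\lfloor K_t/(2q)\rfloor$. By nesting, $\mathcal Q\subset\mathcal V_r$. Identify $\mathcal V_r$ with $\mathbb R^r$ through $E_r$, and take $\mathcal Z,\mathcal H$ from Lemma 2 with parameters $r,k_t$.

The finitely many hyperplanes avoid the origin. After dilating $\mathcal Z$ and $\mathcal H$ by a sufficiently large common factor, none of them meets $\mathcal Q$. Every point of $\mathcal Z$ lies on one of them, so $\mathcal Z\cap\mathcal Q=\emptyset$.

Fix a labeling of $\mathcal Q\cup\mathcal Z$. Let $f$ be a network on the earlier neurons that realizes the labels on $\mathcal Q$. By Lemma 2, there are hyperplanes $\{h_j^+=0\}$, $j\in[k_t]$, in $\mathcal H$ whose union meets $\mathcal Z$ exactly in its positive points. Choose hyperplanes $\{h_j^-=0\}$ for the negative points in the same way. Rescale each affine function $h_j^\pm$ so that its nonzero values on $\mathcal Q\cup\mathcal Z$ have absolute value at least one. On this finite set, $\chi(h_j^\pm)$ is the indicator of the corresponding hyperplane.

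Using $2qk_t\le K_t$ neurons of the new group, we can realize on $\mathcal V_r$ the function

$$
\widetilde f=f+\Lambda\sum_{j=1}^{k_t}\big(\chi(h_j^+)-\chi(h_j^-)\big).
$$

The sum vanishes on $\mathcal Q$. It is at least $1$ at positive points of $\mathcal Z$ and at most $-1$ at negative points. For $\Lambda>\max_{\mathcal Z}|f|$, the function $\widetilde f$ realizes all the labels. Hence $\mathcal Q\cup\mathcal Z$ is shattered, and the induction continues.

At the end,

$$
V\ge\frac{c_0}4\sum_{t\text{ large}}2^tk_t\log2k_t\ge c\sum_{t\text{ large}}2^tK_t\log2K_t,
$$

because $k_t\ge\max\{1,K_t/(4q)\}$. Together with the bound for small groups, this proves $\Psi\le CV$.

### C.2 Univariate blocks

Now call group $t$ *large* if $K'_t\ge q$, and *small* otherwise.

*Small groups.* Let $s_{\max}$ be the largest size of a univariate block. The small groups contribute at most $2q\log(2q)\,s_{\max}$ to $\Psi'$. The largest block can compute $\lfloor s_{\max}/q\rfloor$ spikes centered at distinct integers, and so shatters that many points. Also $V\ge1$. Hence $V\ge s_{\max}/(2q)$, and the small groups contribute at most $CV$.

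*Large groups.* A large group $t$ has $K'_t$ distinct inputs, each read by at least $2^t$ neurons of fan-in one. Different groups use disjoint inputs. Put $k_t=\lfloor K'_t/q\rfloor$, and form $k_t$ disjoint *teams* of $q$ inputs from the group.

Take $\mathcal Y_t$ and slopes $a_1,\dots,a_{k_t}$ from Theorem 1. Choose an integer $R$ with $|y-a_jx|<R/2$ for all $j$ and all $(x,y)\in\mathcal Y_t$. For each $g\in[2^t]$ and $(x,y)\in\mathcal Y_t$, define a point of $\mathbb R^d$ as follows. Every input of team $j$ has the value

$$
u_j=y-a_jx+gR,
$$

and all inputs outside the teams of this group are zero. The values $u_j$ are positive integers, and their ranges for different $g$ are disjoint. Carry out this construction for every large group.

On all the constructed points, the $q$ inputs of a team are equal. Taking one neuron from each of them gives one spike, so a team of group $t$ can compute $2^t$ spikes of its common input value.

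Fix a labeling of all the points. For each large group $t$ and each copy $g$, Theorem 1 gives intercepts $b_{j,g}$ whose lines cover exactly the positive points of that copy. Discard any line that misses $\mathcal Y_t$. For each remaining line, let team $j$ compute

$$
\chi(u_j-b_{j,g}-gR).
$$

Here $|b_{j,g}|<R/2$. The spike equals one at the points of copy $g$ on that line. At every other constructed point, including those of other groups, its argument is a nonzero integer and it vanishes. The sum of all these spikes, minus $1/2$, realizes the labeling. As every labeling is realized, the points are distinct, and

$$
V\ge c_0\sum_{t\text{ large}}2^tk_t\log2k_t\ge c\sum_{t\text{ large}}2^tK'_t\log2K'_t.
$$

This proves $\Psi'\le CV$ and completes the lower bound. $\blacksquare$

## D Proof of the Upper Bound in Theorem 2

The inequality $\mathrm{VC}\le\mathrm{Pdim}$ holds by definition. Put $P=4m(p+1)W$. Fix $n\ge P$ points $\boldsymbol x_1,\dots,\boldsymbol x_n$ and thresholds $y_1,\dots,y_n$. Let $\Pi$ be the number of vectors $(\mathbf 1[f(\boldsymbol x_i)>y_i])_{i\le n}$ with $f\in\mathcal F_{\boldsymbol M}$. For each network, we assign a *state* to every block.

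*A multivariate block of size $s$.* The state records the position of each of the $n$ pre-activations relative to each breakpoint. It is determined by $2m$ sets of the form $\{\boldsymbol w^T\boldsymbol x+b>0\}$ in $\mathbb R^s$. Such sets have VC dimension $s+1$. By (F1), the number of states is at most

$$
\big(en/(s+1)\big)^{2m(s+1)}\le(en/s)^{4ms}.
$$

Given the state, the contribution of the block at each point is a polynomial of degree at most $p+1$ in its $s+2$ parameters.

*A univariate block of size $s$.* Its total contribution is a function of one input that is piecewise polynomial of degree at most $p$, with at most $ms$ breakpoints. Sort the sample by that input. The sample splits into at most $2ms+1$ consecutive runs, on each of which the contribution agrees with one polynomial of degree at most $p$. This count allows a separate run at each breakpoint. The state is the set of cuts between runs, so the number of states is at most

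$$
\sum_{i\le2ms}\binom ni\le(en/s)^{4ms}.
$$

Given the state, treat the coefficients of the polynomials as free variables. This can only increase the number of labelings. There are at most $3m(p+1)s$ such variables, and the contribution is linear in them.

Once all states are fixed, the numbers $f(\boldsymbol x_i)-y_i$ are polynomials of degree at most $p+1$ in at most $P$ variables, including $v_0$. By (F2),

$$
\Pi\le2\Big(\frac{2e(p+1)n}{P}\Big)^P\prod_B\Big(\frac{en}{s_B}\Big)^{4ms_B}.
$$

We have $\sum_Bs_B\log(en/s_B)=\Phi+W\log(en/(2W))$ and $n/W\ge4$. Therefore, for a constant $C_1\ge1$ depending only on $m$ and $p$,

$$
\log\Pi\le C_1\big(\Phi+W\log(n/W)\big).
$$

Applying $\log u\le u$ to $u=n/(2C_1W)$, and using $W\le\Phi$, gives

$$
\log\Pi\le n/2+C\Phi. \tag{3}
$$

If all $2^n$ labelings occur, then $n\le2C\Phi$. Hence $\mathrm{Pdim}(\mathcal F_{\boldsymbol M})\le\max\{P,2C\Phi\}=O(\Phi)$. $\blacksquare$

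## E Proof of Corollary 2

*Upper bound.* Every allowed mask is contained in one with exactly $W$ ones. There are at most $(edK/W)^W$ such masks, and each has $\Phi\le W\log2K$. If their union shatters $n\ge P$ points, summing the counts in (3) gives

$$
n\le W\log(edK/W)+n/2+CW\log2K.
$$

Thus $n=O\big(W\log(2K+d/W)\big)$.

*Lower bound.* If $W\ge2K$, give every neuron fan-in $\lfloor W/K\rfloor$, which lies between $2$ and $d$. If $2\le W<2K$, use $\lfloor W/2\rfloor$ neurons of fan-in two. Since $W\ge K$, Theorem 2 gives $\Omega(W\log2K)$ in both cases. The same bound is trivial for $W=1$. This suffices when $d/W\le2K$.

Otherwise, put $\ell=\lfloor\log(d/W)\rfloor\ge1$ and use the standard construction for sparse disjunctions [18]. Take $W$ disjoint sets of $\ell$ points each. For every subset of each set, reserve one input coordinate to be the indicator of that subset. This needs $W2^\ell\le d$ coordinates. Any $0/1$ labeling of the $W\ell$ points is a sum of $W$ of these coordinates. One neuron with $W$ weights can therefore send all positive points to $t_+$ and all negative points to $t_-$, with $t_\pm$ as in Section C.1. The VC dimension is at least $W\ell$, which is $\Omega\big(W\log(2K+d/W)\big)$ in this case. $\blacksquare$
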